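\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{Global FDR Control under Quantized Model Exchange via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Loh and Xiang that decentralized conformal novelty detection with quantized model exchange controls the global false discovery rate (FDR). We swap a null test point with each calibration point in turn and select the lowest-scoring swap that leads to its rejection. A one-line deterministic inequality then bounds the contribution of that point to the FDR. The bound uses no positive dependence theorem, leave-one-out lemma, or martingale, and the same swaps prove the positive dependence statement of Loh and Xiang. The argument also shows that FDR control survives tied scores and that the agents need not split their data into blocks.
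\end{abstract}

\section{Introduction}

\noindent When many observations are screened for novelties at once, the usual error criterion is the false discovery rate (FDR), and the usual tool is the Benjamini-Hochberg (BH) procedure~\cite{bh}. Conformal inference~\cite{vovk,abb} supplies the required $p$-values by ranking the score of each test point among the scores of known nulls. These $p$-values are dependent, yet BH controls their FDR~\cite{bates}, even if the score is learned with the help of the test sample, as in AdaDetect~\cite{marandon}.

Our subject is the decentralized version of AdaDetect due to Loh and Xiang~\cite{lx}. Agents with different null distributions send each other quantized models, score their own data by the maximum over the available models, and agree on a rejection threshold through the FastLSU protocol~\cite{fastlsu}. The main theorem of~\cite{lx} states that these scores are conditionally exchangeable and that the FDR of the whole network is controlled.

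The proof in~\cite{lx} passes through positive regression dependence on a subset (PRDS), and it imports its two hardest steps: conformal $p$-values are PRDS~\cite{marandon}, and PRDS implies FDR control~\cite{by}. For a single calibration set there are also leave-one-out~\cite{marandon} and martingale~\cite{wbc,mr} proofs.

In this work, we prove the theorem from the definitions by counting. Two earlier ideas are closest to ours. First, the conformal $p$-values move together when the rank of one test point changes. This fact underlies existing proofs of PRDS (see~\cite{bates,abb,df}). Second, Blanchard and Roquain~\cite[Lemma~3.2(i)]{br} treat \emph{independent} $p$-values by considering the largest value at which a hypothesis is still rejected; our Lemma~\ref{lem:count} is a finite form of their argument. Our observation is that the first fact allows this elementary argument to be applied directly to swapped copies of the whole network. The passage through PRDS then disappears, and $K$ agents take no more work than one. No cited result is used in our proofs.

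\section{Background}

\subsection{Problem Statement: FDR Control under Model Exchange}
There are $K$ agents. Agent $j$ holds a sample of known nulls and a test sample that mixes nulls with novelties. Let $T_j$ index the test points that it evaluates, let $T$ be the disjoint union of the $T_j$, and put $M=|T|\ge1$. Let $\mathcal{H}_0\subseteq T$ index the true nulls. If the network rejects $R$ points in total, the goal is to prove, for a given $\alpha\in(0,1)$, that
\begin{equation}\label{eq:fdr}
\mathrm{FDR}_{\mathrm{global}}
=\sum_{i\in\mathcal{H}_0}\mathbb{E}\left[\frac{\mathds{1}\{i\text{ is rejected}\}}{R\vee1}\right]\le\alpha
\end{equation}
for the procedure of~\cite{lx}, which we now recall.

\subsection{Notation}
Write $Z=(Z_b)$ for the array of all observations in the network. All maps below are fixed and measurable, and vectors are compared coordinatewise.

\subsubsection{Scores and $p$-values}
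Each agent $a$ partitions its indices into $K$ fixed blocks. Let $H^{(a\to j)}$ denote the data in the block assigned to agent $j$. The \emph{evaluation block} $H^{(j\to j)}$ consists of training nulls, calibration nulls indexed by $C_j$, and the test points indexed by $T_j$. The sizes of these sets may vary with $j$.

Agent $j$ learns a score function $g^{(j)}$ from its evaluation block. From each agent $a\ne j$ it receives the surrogate
\begin{equation*}
F^{(a\to j)}(z)=f\big(z;\,q(\mathcal{A}(H^{(a\to j)}))\big),
\end{equation*}
where $\mathcal{A}$ is a learning algorithm, $q$ is a quantizer, and $f(\cdot\,;\theta)$ is the score function with parameters $\theta$. In the unquantized setting, $F^{(a\to j)}$ is the full-precision score function learned from $H^{(a\to j)}$. In both settings the composite scores are
\begin{equation}\label{eq:score}
S_b=\max\Big\{g^{(j)}(Z_b),\ \max_{a\ne j}F^{(a\to j)}(Z_b)\Big\}
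\end{equation}
for $b\in C_j\cup T_j$, and the $p$-values are
\begin{equation}\label{eq:p}
p_t=\frac{1+\#\{b\in C_j:S_b\ge S_t\}}{|C_j|+1},\qquad t\in T_j.
\end{equation}
The vectors $\mathbf{S}$ and $\p$ collect these values over all agents.

\subsubsection{FastLSU}
Starting from $r_0=M$, the agents add their local counts to form
\begin{equation}\label{eq:lsu}
r_{s+1}=\#\{t\in T:p_t\le\alpha r_s/M\}.
\end{equation}
The right side is non-decreasing in $r_s$, and $r_1\le r_0$, so the sequence decreases to a fixed point $R(\p)$. The protocol rejects $t$ when $p_t\le\alpha R(\p)/M$, and thus makes exactly $R(\p)$ rejections. By induction on $s$, lowering $p$-values can only raise each $r_s$. Hence
\begin{equation}\label{eq:mono}
\p\le\p'\quad\Longrightarrow\quad R(\p)\ge R(\p').
\end{equation}

\subsubsection{Data Assumptions}
A finite family $(U_b)$ is \emph{exchangeable conditionally on} $V$ if permuting the $U_b$ does not change the joint law of $((U_b),V)$. The following are Assumptions 1--3 of~\cite{lx}.

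\smallskip
\begin{assumption}[Exchangeability]\label{as:ex}
For every $j$: (i) the nulls held by agent $j$, labeled or not, are exchangeable conditionally on its novelties; (ii) reordering the observations indexed by $C_j\cup T_j$ does not change the function $g^{(j)}$.
\end{assumption}
\smallskip

\begin{assumption}[No Ties]\label{as:ties}
For every $j$, the scores $S_b$, $b\in C_j\cup T_j$, are almost surely distinct.
\end{assumption}
\smallskip

\begin{assumption}[Independence]\label{as:ind}
The $K$ agents hold mutually independent data.
\end{assumption}
\smallskip

\begin{remark}
Loh and Xiang also assume that the blocks within each agent are independent. We do not need this. If Assumption~\ref{as:ex}(i) is imposed only inside each block, then block independence supplies the first sentence of the proof of Lemma~\ref{lem:sym}, and nothing else changes.
\end{remark}

\subsection{Baselines}
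We compare our argument with three existing routes to FDR control. Like ours, each starts from the exchangeability of the null scores.

\subsubsection{Baseline 1: Positive Dependence}
This is the route of~\cite{lx}. It rests on the following notion from~\cite{by}.

\smallskip
\begin{definition}[PRDS]
A set $D\subseteq\mathbb{R}^M$ is \emph{increasing} if $\mathbf{x}\in D$ and $\mathbf{x}\le\mathbf{y}$ imply $\mathbf{y}\in D$. The vector $\p$ is PRDS on $\mathcal{H}_0$ if $u\mapsto\mathbb{P}(\p\in D\mid p_i=u)$ is non-decreasing on the support of $p_i$ whenever $i\in\mathcal{H}_0$ and $D$ is measurable and increasing.
\end{definition}
\smallskip

The route needs three results. The $p$-values of one agent are PRDS~\cite[Theorem~3.3]{marandon}, concatenating independent vectors preserves PRDS (\cite[Lemma~2]{lx}; see also~\cite{ghrs}), and PRDS implies FDR control~\cite{by}. The shortest proofs we know of the first result condition on order statistics~\cite{abb,df}. Those of the third telescope conditional probabilities over the possible values of $R$~\cite{br,wang}.

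\subsubsection{Baseline 2: Leave-One-Out}
For one agent, Marandon et al.~\cite[Theorem~3.4]{marandon} avoid PRDS. They construct auxiliary $p$-values for each null $i$, show that BH makes the same number of rejections on them whenever $i$ is rejected, and use the conditional uniformity of $p_i$. This yields an exact FDR formula, which is more than~\eqref{eq:fdr} requires, but not the PRDS statement.

\subsubsection{Baseline 3: Martingales}
For one agent, BH can be rewritten as a stopping rule for a score threshold and analyzed by optional stopping~\cite{wbc,mr}. In a network, each agent has its own score threshold, so this argument does not apply as it stands.

\section{Methods}

The proof has three steps. Only the first involves probability.

\subsection{Step 1: Permuting the Null Scores}
Let $N_j=C_j\cup(T_j\cap\mathcal{H}_0)$. We extend any permutation of $N_j$ by the identity on all other indices.

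\smallskip
\begin{lemma}[Symmetry]\label{lem:sym}
Under Assumptions~\ref{as:ex} and~\ref{as:ind}, for every permutation $\pi$ of $N_j$, the network-wide vector $(S_{\pi(b)})$ has the same law as $\mathbf{S}$.
\end{lemma}
\smallskip

\begin{IEEEproof}
By Assumptions~\ref{as:ex}(i) and~\ref{as:ind}, the array $(Z_{\pi(b)})$ has the same law as $Z$. It also produces the same models, because $g^{(j)}$ is unchanged by Assumption~\ref{as:ex}(ii), and no other model uses the permuted observations. By~\eqref{eq:score}, its score vector is therefore $(S_{\pi(b)})$.
\end{IEEEproof}

\subsection{Step 2: Ordering the Swaps}
Fix a null test point $i\in T_j\cap\mathcal{H}_0$. Put $G=C_j\cup\{i\}$ and $L=|G|$. For $c\in G$, let $\p^c$ be the vector of all $M$ $p$-values computed by~\eqref{eq:p} after swapping $S_i$ and $S_c$. In particular, $\p^i=\p$.

\smallskip
\begin{lemma}[Ordering]\label{lem:order}
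If $c,d\in G$ and $S_c\ge S_d$, then $\p^c\le\p^d$.
\end{lemma}
\smallskip

\begin{IEEEproof}
After the swap, point $i$ has score $S_c$, and the calibration scores of agent $j$ are the $S_b$ with $b\in G\setminus\{c\}$. Hence, for $t\in T_j\setminus\{i\}$,
\begin{align}
L\,p_i^c&=\#\{b\in G:S_b\ge S_c\},\label{eq:rank}\\
L\,p_t^c&=1+\#\{b\in G:S_b\ge S_t\}-\mathds{1}\{S_c\ge S_t\}.\notag
\end{align}
Neither expression decreases when $S_c$ is replaced by $S_d$. The $p$-values of the other agents do not depend on $c$.
\end{IEEEproof}

\subsection{Step 3: Selecting the Lowest Rejected Swap}
Let $\varphi_i(\p)=\mathds{1}\{p_i\le\alpha R(\p)/M\}/(R(\p)\vee1)$ be the ratio inside the expectation in~\eqref{eq:fdr}.

\smallskip
\begin{lemma}[Counting]\label{lem:count}
For every score vector, with or without ties, $\frac1L\sum_{c\in G}\varphi_i(\p^c)\le\alpha/M$.
\end{lemma}
\smallskip

\begin{IEEEproof}
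Let $W$ be the set of $c\in G$ such that $i$ is rejected under $\p^c$. If $W$ is empty, the sum is zero. Otherwise, choose $d\in W$ with the lowest score. Then $|W|\le L\,p_i^d$ by~\eqref{eq:rank}. Moreover, $R(\p^c)\ge R(\p^d)\ge1$ for all $c\in W$, by Lemma~\ref{lem:order} and~\eqref{eq:mono}. Thus
\begin{equation}\label{eq:key}
\frac1L\sum_{c\in W}\frac{1}{R(\p^c)}
\le\frac{|W|}{L\,R(\p^d)}
\le\frac{p_i^d}{R(\p^d)}
\le\frac{\alpha}{M},
\end{equation}
where the last inequality is the statement that $d\in W$.
\end{IEEEproof}

\subsection{Theoretical Guarantees}
In the theorem below, parts (a) and (b) for quantized models are the main result of Loh and Xiang~\cite[Theorem~3]{lx}. Parts (a)--(c) for unquantized models are their Lemma~3 and Theorem~2. As in their proofs, exchangeability concerns the calibration and null test scores, with the training indices held fixed.

\smallskip
\begin{theorem}[Global FDR Control: Model Exchange]\label{thm:main}
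Under Assumptions~\ref{as:ex} and~\ref{as:ind}, the following hold for every choice of $(\mathcal{A},q)$, and also without quantization.
\begin{enumerate}
\item[(a)] For every $j$, the null scores $(S_b)_{b\in N_j}$ are exchangeable conditionally on the novelty scores.
\item[(b)] FastLSU satisfies $\mathrm{FDR}_{\mathrm{global}}\le\alpha|\mathcal{H}_0|/M\le\alpha$.
\item[(c)] If Assumption~\ref{as:ties} also holds, then $\p$ is PRDS on $\mathcal{H}_0$.
\end{enumerate}
\end{theorem}
\smallskip

\begin{IEEEproof}[Proof of (a) and (b)]
A permutation of $N_j$ fixes every novelty index, so (a) follows from Lemma~\ref{lem:sym}. For $i\in\mathcal{H}_0$, the same lemma shows that each $\p^c$ has the law of $\p$. By Lemma~\ref{lem:count},
\begin{equation*}
\mathbb{E}[\varphi_i(\p)]=\mathbb{E}\bigg[\frac1L\sum_{c\in G}\varphi_i(\p^c)\bigg]\le\frac{\alpha}{M}.
\end{equation*}
Summing over $i\in\mathcal{H}_0$ gives (b).
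\end{IEEEproof}
\smallskip

Part (c) plays no role in FDR control. It follows from Lemmas~\ref{lem:sym} and~\ref{lem:order} in a few lines, given in Appendix~\ref{app:prds}.

\smallskip
\begin{remark}
Of the three results in Baseline 1, we keep only the monotonicity that lies inside the first. The conditioning on order statistics, the concatenation lemma, and the telescoping sum are all replaced by~\eqref{eq:key}. Unlike Baseline 2, we never have to show that two runs of BH agree, or to identify a conditional law. We also need neither the marginal validity of the $p$-values nor the equivalence of FastLSU and BH.
\end{remark}
\smallskip

\begin{remark}
Loh and Xiang regard block splitting as the main drawback of their method, and for unsplit data they resort to local tests at level $\alpha/K$. Appendix~\ref{app:unsplit} shows that our proof covers unsplit data at the full level $\alpha$.
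\end{remark}

\section{Examples}

We close with two exact calculations. Neither is used in the proofs.

\subsection{Equality in the Counting Bound}
Take $K=2$, $M=4$, and $\alpha=1/2$. Agent 1 has calibration scores $9,6,2$, a null test point $i$ with score $4$, and a novelty $t$ with score $7$. Agent 2 has $p$-values $1/5$ and $2/5$. Table~\ref{tab:swaps} lists the four swaps. The lowest rejected swap has score $6$, and every expression in~\eqref{eq:key} equals $1/8$.

\begin{table}[ht]
\centering
\caption{The Four Swaps ($M=4$, $\alpha=1/2$)}
\label{tab:swaps}
\footnotesize
\begin{tabular}{c | c c c c}
\hline
$S_c$ & $p_i^c$ & $p_t^c$ & $R(\p^c)$ & $\varphi_i(\p^c)$\\
\hline
9 & $1/4$ & $1/4$ & 4 & $1/4$\\
6 & $1/2$ & $1/2$ & 4 & $1/4$\\
4 & $3/4$ & $1/2$ & 0 & 0\\
2 & $1$   & $1/2$ & 0 & 0\\
\hline
\end{tabular}
\end{table}

\subsection{Ties and Quantization}
Coarsely quantized models can produce ties, and ties can destroy PRDS. Suppose that agent 1 has composite score $z\mapsto z$ on $[0,3]$, one calibration point, one null test point $i$, and one novelty $t$ equal to $1$. With probability $1/2$ all of its nulls equal $0$, and otherwise they are independent and uniform on $(2,3)$. The nulls are exchangeable, and $(p_i,p_t)$ takes the values $(1,\frac12)$, $(\frac12,1)$, $(1,1)$ with probabilities $\frac12,\frac14,\frac14$. Hence
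\begin{equation*}
\mathbb{P}(p_t\ge1\mid p_i=\tfrac12)=1>\tfrac13=\mathbb{P}(p_t\ge1\mid p_i=1).
\end{equation*}
So Assumption~\ref{as:ties} cannot be dropped from Theorem~\ref{thm:main}(c). One can restore PRDS by randomizing the $p$-values~\cite{bates,df2}, but Theorem~\ref{thm:main}(b) applies to them as they are.

\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}(c)}
\label{app:prds}

\begin{IEEEproof}
Fix $i\in\mathcal{H}_0$, with $G$, $L$, and $\p^c$ as in Step 2. By Assumption~\ref{as:ties}, we can almost surely list $G$ as $c_1,\dots,c_L$ with $S_{c_1}>\dots>S_{c_L}$. By~\eqref{eq:rank}, $p_i^c=k/L$ exactly when $c=c_k$. For each fixed $c\in G$, the vector $\p^c$ has the law of $\p$ by Lemma~\ref{lem:sym}. Hence, for every measurable $D$ and $k\in\{1,\dots,L\}$,
\begin{equation}
\mathbb{P}(\p\in D,\ p_i=k/L)
=\frac1L\sum_{c\in G}\mathbb{P}(\p^c\in D,\ c_k=c)
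=\frac1L\,\mathbb{P}(\p^{c_k}\in D).
\end{equation}
Taking $D=\mathbb{R}^M$ gives $\mathbb{P}(p_i=k/L)=1/L$, and so $\mathbb{P}(\p\in D\mid p_i=k/L)=\mathbb{P}(\p^{c_k}\in D)$. By Lemma~\ref{lem:order}, $\p^{c_1}\le\dots\le\p^{c_L}$. This probability is therefore non-decreasing in $k$ when $D$ is increasing.
\end{IEEEproof}

\section{Model Exchange without Block Splitting}
\label{app:unsplit}

In the conservative regime of~\cite[Appendix~E]{lx}, the evaluation block of agent $j$ is its entire dataset, so $C_j$ and $T_j$ contain all of its calibration and test points. From this dataset it learns both $g^{(j)}$ and a single model $F^{(j)}$, quantized or not, which it sends to every other agent. In~\cite{lx}, the dataset passed to the learning algorithm consists of the training nulls together with the \emph{unordered} collection of calibration and test points. Thus $F^{(j)}$ has the invariance required below.

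\smallskip
\begin{theorem}[Global FDR Control: Unsplit Model Exchange]
Suppose that Assumptions~\ref{as:ex} and~\ref{as:ind} hold and that, for every $j$, reordering the observations indexed by $C_j\cup T_j$ does not change $F^{(j)}$. Then (a)--(c) of Theorem~\ref{thm:main} hold for unsplit data, with FastLSU run at level $\alpha$. If the $T_j$ have equal sizes, FastLSU moreover rejects every point that is rejected by the local BH procedures at level $\alpha/K$.
\end{theorem}
\smallskip

\begin{IEEEproof}
The observations indexed by $N_j$ enter only the models $g^{(j)}$ and $F^{(j)}$, and permuting them changes neither. The proof of Lemma~\ref{lem:sym} therefore still applies. The blocks were used nowhere else, so (a)--(c) follow as before.

Now let $|T_j|=M/K$ for all $j$, and suppose that the local BH procedure of agent $j$ makes $R_j$ rejections. Each rejected point has a $p$-value of at most $(\alpha/K)R_j/(M/K)\le\alpha r/M$, where $r=\sum_aR_a\le M$. Thus at least $r$ of the $p$-values are at most $\alpha r/M$, and induction in~\eqref{eq:lsu} gives $r_s\ge r$ for all $s$. Hence $R(\p)\ge r$, and FastLSU rejects all of these points.
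\end{IEEEproof}

\end{document}
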